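# The Value of a Decoding Schedule in Wireless Federated Learning: Minimax Analysis and Multiscale Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client in wireless federated learning (FL) can save energy by stopping its channel decoder early, at the price of a bit error rate (BER) $b_r$ in round $r$. We ask how many error-free rounds an arbitrary schedule $b_1,\dots,b_R$ is worth. Give round $r$ the weight $(1-2b_r)^2/(4b_r(1-b_r))$. The answer is the largest number $R_{\rm e}$ of rounds that can be marked so that any $m$ consecutive gaps between marks weigh at least $m^2$. For smooth non-convex losses, large systems with finite-precision aggregation, and clients that combine decoded frames linearly, the minimax squared gradient norm is $\Theta(1/R_{\rm e})$. This holds for every schedule, with no logarithmic gap. It follows that steadily improving the BER is suboptimal. With $W$ decoding iterations in total, the best non-increasing schedule gives error $\Theta(\log W/W)$, whereas the best schedule gives $\Theta(1/W)$. We also design an explicit algorithm that attains the error-free rate under arbitrarily correlated bit errors. Its average decoding work per parameter depends on neither the training length nor the model size.

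## I. Introduction

### A. Motivation

Qu, Mao, Song, and Tsui [1] observed that iterative channel decoding takes a large share of an FL client's energy. They showed that $b_r\propto 1/(r+1)^2$ preserves the $O(1/\sqrt T)$ rate of stochastic gradient descent (SGD) with $T$ steps. In their cost model, this rule needs order $\log r$ decoding iterations in round $r$.

Related analyses also prescribe a steadily improving downlink. Wei and Shen [2] let the noise power decay as $1/r^2$ for strongly convex losses. Upadhyay and Hashemi [3] obtained a milder rule for non-convex losses, and asked for algorithm-independent lower bounds to guide such schedules. Qin et al. [4] recently derived BER targets from a distortion budget of order $1/r$.

A second approach broadcasts model differences and occasionally resynchronizes the clients without error. The analysis of Zhang and Mou [5] needs this in a constant fraction of the rounds when the step size is constant. Hu, Chen, and Larsson [6] use three timescales with unequal protection, the slowest being error-free. Minimax results are available for noisy uplinks [7].

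Each of these downlink results is a sufficient condition for one algorithm. They do not determine what a given schedule allows, whether the order of the BERs matters, or whether the decoding effort must grow at all.

### B. Contributions

- We define the effective number of rounds $R_{\rm e}$ of a schedule. We prove that it determines the minimax rate of schemes with linear reconstruction, up to universal constants (Theorem 1). To our knowledge, this is the first matching upper and lower bound for arbitrary downlink schedules.
- We show that, at a given decoding budget, every non-increasing schedule loses a logarithmic factor, and that an explicit non-monotone schedule is order-optimal (Corollary 1).
- We give an algorithm that attains the error-free rate, including $O(1/R)$ for exact gradients, with bounded average decoding work (Theorem 2). It needs no error-free resynchronization, bounded parameters, bounded client dissimilarity, or independent bit errors.

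Several tools are borrowed. The upper bound uses Kashin representations [8], [9] and a causal variant of the Laplacian pyramid [10]. The lower bound starts from the randomly rotated chains of Carmon et al. [11]. Algorithm 1 combines dyadic partial sums [12], which extend the hierarchy of [6] to all scales, with recursive polar coordinates, used for quantization in [13].

### C. Organization

Section II sets up the model. Section III contains the analysis and the design. Section IV evaluates representative schedules, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Decoding Cost

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $K,\ D$ | Numbers of clients and model parameters |
| $R,\ T$ | Number of downlink frames; mini-batches available per client |
| $b_r,\ N_r$ | BER and word length in round $r$ |
| $L,\ \Delta,\ \sigma^2$ | Smoothness, initial loss gap, gradient variance |
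| $\tau$ | Precision of the uplink aggregate |
| $c,\ C$ | Positive universal constants |

### A. Wireless FL

The goal is a stationary point of $f=\frac1K\sum_{k=1}^K f_k$ on $\mathbb R^D$. Training starts at $w_0=0$, where $f(0)-\inf f\le\Delta$, and runs for rounds $0,1,\dots,R$.

In round $r\ge1$, the server broadcasts a *frame* of $D$ words of $N_r$ bits each. We use the natural binary labeling of [1]: the bits $z_0,\dots,z_{N-1}\in\{\pm1\}$ represent $\sum_i2^iz_i/(2^N-1)$. A frame is thus a vector $x_r\in[-1,1]^D$.

Client $k$ decodes the frame with BER $b_r\in(0,1/2)$. It divides the resulting vector by $1-2b_r$ and obtains $y_r^k$.

### B. Model Reconstruction

In a *linear scheme*, the model of client $k$ in round $r$ is

$$\hat w_r^k=a_{r,0}\mathbf 1+\sum_{s=1}^r a_{r,s}U_s\,y_s^k. \tag{1}$$

The $U_s$ are orthogonal matrices fixed in advance. The scalars $a_{r,s}$ reach the clients without error, like the range information in [1].

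Clients may upload an average of mini-batch gradients at $\hat w_r^k$. Each has a total budget of $T\ge R+1$ mini-batches. The server observes only the mean of the uploads, with an arbitrary non-anticipating error of norm at most $\tau$.

The frames, the scalars, and the output $w_{\rm out}$ are arbitrary randomized functions of the server's past observations. In particular, only the clients' reconstruction is required to be linear. The class includes direct broadcast, differential broadcast with any number of timescales, and receiver filters with unlimited memory.

### C. Decoding Cost

Following [1], we model the number of decoding iterations needed for BER $b$ as $Q(b)=\alpha\log_2(1/b)+\beta$, with $\alpha>0$ and $\beta\ge0$. Up to constants, a schedule therefore costs

$$W=\sum_{r=1}^R\log_2(1/b_r).$$

This idealization ignores error floors and early termination. Theorem 1 does not depend on it.

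## III. Optimal Decoding Schedule Design

### A. Effect of the BER Schedule on the Minimax Rate

**Assumption 1** (Smoothness). Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2** (Gradient noise). Mini-batches are drawn independently. Each gives an unbiased gradient with variance at most $\sigma^2$.

**Assumption 3** (Independent errors). Given the past and the frame, each bit of round $r$ is flipped with probability $b_r$, independently across bits and clients.

Define

$$S_r=\frac{(1-2b_r)^2}{4b_r(1-b_r)}\in\Big[\frac1{4b_r}-1,\ \frac1{4b_r}\Big],\qquad t_r=\sum_{s=1}^rS_s,\qquad t_0=0.$$

A received bit divided by $1-2b_r$ is unbiased and has variance $1/S_r$. Under Assumption 3, the entries of $y_r^k-x_r$ are therefore independent and centered, with variance

$$\nu_r^2=\frac{4^{N_r}-1}{3(2^{N_r}-1)^2S_r}\in\Big[\frac1{3S_r},\ \frac1{S_r}\Big]. \tag{2}$$

**Definition 1.** The *effective number of rounds* $R_{\rm e}$ is the largest $n$ for which there are checkpoints $0\le r_1<\dots<r_n\le R$ with

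$$t_{r_j}-t_{r_i}\ge(j-i)^2\qquad\text{for all } i<j. \tag{3}$$

The next lemma gives a dual description. It is a discrete form of Frostman's lemma, and identifies $R_{\rm e}$ as a Hausdorff content of dimension $1/2$ of the set $\{t_0,\dots,t_R\}$.

**Lemma 1.** For an interval $A$ of rounds, let $m(A)=1+\lfloor\sqrt{t_{\max A}-t_{\min A}}\rfloor$. Then

$$R_{\rm e}=\min\sum_j m(A_j), \tag{4}$$

where the minimum is over partitions of $\{0,\dots,R\}$ into intervals $A_j$. Choosing each checkpoint as early as possible attains $R_{\rm e}$.

*Proof.* By (3), an interval $A$ contains at most $m(A)$ checkpoints. This proves "$\le$".

Now choose $r_1=0,r_2,\dots,r_n$ greedily, and put $r_{n+1}=R+1$. For each $2\le j\le n+1$, the round $r_j-1$ was not admissible as the $j$-th checkpoint. Hence some $i<j$ has $t_{r_j-1}-t_{r_i}<(j-i)^2$, which means $m([r_i,r_j-1])\le j-i$. Iterating backwards from $j=n+1$ gives a partition of cost at most $n$. ∎

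The main step towards achievability is that clients can follow any trajectory of order $R_{\rm e}$ steps, with an error comparable on average to a single step.

**Lemma 2.** Let Assumption 3 hold, with $R_{\rm e}\ge10$ and $4^{N_r}\ge S_r$ for all $r$. There are $n\ge R_{\rm e}/81$ consecutive intervals of rounds, called stages $0,\dots,n-1$, with the following property.

Let $w_0=0,w_1,\dots$ be square-integrable vectors, where $w_i$ may depend on earlier bit errors and is known to the server when stage $i$ begins. Then a linear scheme gives each client $k$ a model $\hat w_i^k$ at the end of stage $i$ such that

$$\sum_{i=0}^{n-1}\mathbb E\|\hat w_i^k-w_i\|^2\le\Lambda\sum_{i=1}^{n-1}\mathbb E\|w_i-w_{i-1}\|^2, \tag{5}$$

where $\Lambda\ge1$ is a universal constant.

*Proof.* See Appendix A. ∎

**Lemma 3.** Let Assumptions 1 and 2 hold. Let $w_{i+1}=w_i-\eta g_i$, where $g_i$ is the observed mean of $E$ mini-batch gradients per client at the points $\hat w_i^k$. If (5) holds for every client with some $\Lambda\ge1$, and $\eta\le1/(12\Lambda L)$, then

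$$\frac1n\sum_{i=0}^{n-1}\mathbb E\|\nabla f(w_i)\|^2\le\frac{6\Delta}{\eta n}+\frac{24L\eta\sigma^2}{KE}+10\tau^2. \tag{6}$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Fix any schedule $b_1,\dots,b_R$, and let Assumptions 1–3 hold.

(a) For all $D$ and $K$, if $4^{N_r}\ge S_r$ for all $r$, there is a linear scheme with

$$\mathbb E\|\nabla f(w_{\rm out})\|^2\le C\Big(\frac{L\Delta}{R_{\rm e}}+\sqrt{\frac{L\Delta\sigma^2}{KT}}+\tau^2\Big). \tag{7}$$

(b) Let $\tau>0$, and let $D$ and $K$ be sufficiently large in terms of the schedule and $\tau^2/(L\Delta)$. For every linear scheme, with any word lengths, there are losses and admissible uplink errors for which

$$\mathbb E\|\nabla f(w_{\rm out})\|^2\ge c\,\frac{L\Delta}{R_{\rm e}}.$$

This holds even with $\sigma=0$ and $f_1=\dots=f_K$.

*Proof.* If $R_{\rm e}\le9$, output $0$ and use $\|\nabla f(0)\|^2\le2L\Delta$. Otherwise apply Lemmas 2 and 3 with $E=\lfloor T/n\rfloor$, optimize $\eta$, and output a uniformly chosen iterate. This proves (a). Part (b) is proved in Appendix C. ∎

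**Remark 1.** The middle term of (7) is the statistical error that is unavoidable even over perfect links [14]. The constants in Theorem 1 are large and have not been optimized.

**Remark 2.** The lower bound concerns the model of Section II-B, with no prior bound on the norm of the solution. It does not cover several local steps per round, feedback from individual clients, or a further nonlinear decoder acting across rounds, such as a majority vote.

### B. Convergence Rate vs. Number of Decoding Iterations

Let $\ell(r)$ be the exponent of the largest power of two dividing $r$. This is the *ruler sequence* $0,1,0,2,0,1,0,3,\dots$. At most a fraction $2^{-j}$ of the rounds $1,\dots,R$ have $\ell(r)\ge j$, so

$$\frac1R\sum_{r=1}^R\ell(r)<1,\qquad\frac1R\sum_{r=1}^R\ell(r)^2<3. \tag{8}$$

**Corollary 1.** Consider schedules of any length whose cost is at most $W$, with $W$ large.

(a) The largest possible $R_{\rm e}$ is $\Theta(W)$. This order is attained by

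$$b_r=4^{-\ell(r)}/20, \tag{9}$$

which has $R_{\rm e}=R+1$ and costs less than $6.4R$.

(b) Among non-increasing schedules, the largest possible $R_{\rm e}$ is $\Theta(W/\log W)$.

*Proof.* Every round costs more than $1$, so $R_{\rm e}\le R+1\le W+1$.

Under (9), $S_r\ge4^{\ell(r)+1}$. Any $m$ consecutive rounds include one with $2^{\ell(r)}>m/2$, and so weigh at least $m^2$. Every round can therefore be a checkpoint. By (8), the cost is less than $(\log_220+2)R$. This proves (a).

In a non-increasing schedule, the rounds with $b_r<W^{-1/2}$ form a suffix of length at most $2W/\log_2W$. The remaining rounds weigh at most $W^{3/2}$ in total. Using one interval for the prefix and singletons for the suffix in (4) gives

$$R_{\rm e}\le1+W^{3/4}+2W/\log_2W.$$

Conversely, $b_r\equiv1/(8R)$ has $S_r\ge R$, and hence $R_{\rm e}=R+1$ at cost $R\log_2(8R)$. ∎

Thus the rule $Q_r=\alpha'\log(r+1)+\beta'$ of [1] is replaced by $Q_r=\alpha'\ell(r)+\beta'$. Under (9), every other round is decoded at a BER of 5%, however long training lasts. The word length $N_r=\ell(r)+2$ suffices in Theorem 1(a). By (8), the cost of (9) remains $O(R)$ when each round is weighted by this word length.

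### C. Decoding Iteration Control under Correlated Errors

The errors of an actual decoder tend to come in bursts. We now give a simpler design, with explicit constants, under a weaker assumption.

**Assumption 3′.** Given the past and the frame, a bit decoded with target BER $b$ is wrong with probability at most $b$. The errors may be arbitrarily dependent.

Let $D$ be a power of two; padding costs at most a factor of two. To digitalize $u\in\mathbb R^D$, split its entries into pairs, write each pair as $(\rho\cos\vartheta,\rho\sin\vartheta)$ with $\vartheta\in[0,2\pi)$, and repeat on the vector of radii. Layer $h=1,\dots,\log_2D$ produces $D/2^h$ angles. The last radius is $\|u\|$.

**Algorithm 1: FL with multiscale decoding**

Set $w_0=\hat w_0^k=0$. For $r=0,\dots,R$, do the following, skipping steps 1–3 when $r=0$.

1. The server forms $u_r=w_r-w_{r-2^{\ell(r)}}$ and sends the scalar $\|u_r\|$ without error.
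2. For each layer-$h$ angle $\vartheta$ of $u_r$, it broadcasts the first $N=2\ell(r)+h+5$ binary digits of $\vartheta/2\pi$. Clients decode these digits with target BER $4^{-N}$.
3. Client $k$ rebuilds a vector $\tilde u_r^k$ from the decoded angles and sets $\hat w_r^k=\hat w^k_{r-2^{\ell(r)}}+\tilde u_r^k$.
4. Each client uploads the average of $E$ mini-batch gradients at $\hat w_r^k$. The server observes $g_r$ and sets $w_{r+1}=w_r-\eta g_r$.

**Theorem 2.** Under Assumptions 1, 2, and 3′, Algorithm 1 satisfies (6) with $n=R+1$ for every $\eta\le1/(12L)$. Per parameter and per round, it sends on average fewer than $9$ information bits. Its average decoding work, counted as bits times iterations, is at most $182\alpha+9\beta$.

*Proof.* See Appendix D. ∎

**Remark 3.** For $\sigma=\tau=0$, the error is at most $72L\Delta/(R+1)$. Reconstruction takes $O(D)$ arithmetic and trigonometric operations per round. The price is storage for $O(\log R)$ past models. The counts neglect the scalar $\|u_r\|$ and the padding of the shortest layers to a full codeword.

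## IV. Evaluation of Representative Schedules

The comparison in this section is analytical; we report no experiments. By Theorem 1, the minimax error of each row is of order $L\Delta/R_{\rm e}$.

**Table II. Effective rounds and decoding effort as $R\to\infty$**

| Schedule | $R_{\rm e}$ | Mean iterations per round |
|---|---|---|
| Fixed BER | $\Theta(\sqrt R)$ | $\Theta(1)$ |
| $b_r\propto r^{-p}$, $0<p<1$ | $\Theta(R^{(1+p)/2})$ | $\Theta(\log R)$ |
| $b_r\propto r^{-p}$, $p\ge1$ ([1] has $p=2$) | $\Theta(R)$ | $\Theta(\log R)$ |
| Fixed BER, with an arbitrarily clean frame every $P\le R$ rounds | $O(R/\sqrt P)$ | Depends on the clean frames |
| Schedule (9) | $R+1$ | $\Theta(1)$ |
| The BERs of (9), sorted in decreasing order | $\Theta(R^{2/3})$ | $\Theta(1)$ |

The entries follow from (4). Suppose that $u$ rounds have $S_r\ge S$. In any partition, either half of them begin an interval, or they add at least $uS/2$ to $\sum_j(t_{\max A_j}-t_{\min A_j})$. Hence

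$$\tfrac12\min\{u,\sqrt{uS}\}\le R_{\rm e}\le1+\min\{R,\sqrt{t_R}\}. \tag{10}$$

Applying (10) to the last half of the rounds gives the first three rows. For the fourth, start a new interval at each clean frame.

For the last row, choose $j$ with $2^j=\Theta(R^{1/3})$. The final $\lfloor R/2^j\rfloor$ rounds have $S_r\ge4^j$, so (10) gives the lower bound. The earlier rounds weigh $O(R2^j)$ in total, so one interval followed by singletons gives the upper bound.

The last two rows use the same BERs and the same number of decoding iterations. Reordering them so that the link steadily improves degrades the optimal error from $R^{-1}$ to $R^{-2/3}$.

## V. Conclusion

For clients that reconstruct the model linearly, one greedily computable number determines the value of a BER schedule. A window of $m$ effective rounds needs total weight $m^2$, and a single frame decoded with $O(\log m)$ iterations can supply it. Placing such frames at every timescale preserves the error-free rate at bounded average cost, which no non-increasing schedule can do. The corresponding characterization with local steps or individual feedback remains open.

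## Appendix

### A. Proof of Lemma 2

Fix $R_{\rm e}$ checkpoints. Call each set of rounds $(r_l,r_{l+1}]$ a *slot*, with weight $t_{r_{l+1}}-t_{r_l}$. Let $n=9^p$ be the largest power of nine with $9n\le R_{\rm e}-1$, so that $n\ge R_{\rm e}/81$.

Place the first $9n$ slots, in order, at the leaves of a complete 9-ary tree. The nodes just above the leaves are the stages. By (3), a node $I$ with $|I|$ leaves weighs at least $|I|^2$.

**Step 1: allocating the slots.** Put $c_0=1/1500$ and $d(I)=c_0|I|^2$. We claim that every internal node $I$ can be given four sets of its own slots, each weighing at least $d(I)$, so that all these sets are disjoint.

Break ties by a fixed order, and call the heaviest slot of a node its *champion*. At each internal node, sort the champions of its nine children. *Reserve* the four lightest for this node, and pair them with the next four. Each slot loses at most one such contest, so all reserved slots and partners are distinct. Consequently, the slots reserved for a node $I'$ and its descendants carry at most half the weight of $I'$. The only other slot of $I'$ that can be reserved is its champion.

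Now process the nodes from the bottom up. If the four slots reserved for $I$ each weigh at least $d(I)$, assign them as singletons.

Otherwise, some child $I'$ contains only slots lighter than $d(I)=81c_0|I'|^2$. From its unreserved and unused slots, greedily form four sets with weights in $[d(I),2d(I))$. Earlier greedy sets inside $I'$ weigh at most $8c_0|I'|^2\sum_{h\ge0}9^{-h}=9c_0|I'|^2$. The available weight is therefore at least

$$\big(\tfrac12-81c_0-9c_0\big)|I'|^2\ge648c_0|I'|^2=8d(I).$$

So the greedy choice succeeds, and the claim follows.

**Step 2: sending a vector through two sets.** We use Kashin's theorem in its dual form [8]. There is a universal $\kappa$ such that, for every $D$, some orthogonal matrix $U$ allows every $u\in\mathbb R^D$ to be written as

$$u=u'+Uu'',\qquad\|u'\|_\infty,\ \|u''\|_\infty\le\varrho:=\kappa\|u\|/\sqrt D.$$

Each round of the first set carries a fresh unbiased rounding of $u'/\varrho$. Each round of the second set carries one of $u''/\varrho$. If $u=0$, the coefficients in (1) are set to zero.

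Rounding adds a variance of at most $(2^{N_r}-1)^{-2}\le4/S_r$ per entry, and the channel adds at most $1/S_r$. Within each set, the client averages with weights proportional to $S_r$. This gives an unbiased estimate of $u$ of the form (1), with conditional mean squared error at most

$$10\kappa^2\|u\|^2/d(I). \tag{11}$$

Thus a node can deliver two vectors, or *messages*, provided the server knows them when the node begins. The errors of different rounds are martingale differences and the averaging weights are deterministic. The errors of different messages are therefore orthogonal in $L^2$.

**Step 3: choosing the messages.** Put $w_i=0$ for $i<0$. A level-$h$ block is a set of stages $[qm,(q+1)m)$ with $m=9^h$. It is a node with $9m$ leaves. Let $\pi_0(i)=w_i$. For $h\ge1$ and $i$ in this block, define the linear prediction

$$\pi_h(i)=w_{(q-1)m}+\frac{i-(q-1)m}{m}\big(w_{(q-1)m}-w_{(q-2)m}\big).$$

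Since $\pi_p=0$ on $[0,n)$,

$$w_i=\sum_{h<p}\delta_h(i),\qquad\delta_h=\pi_h-\pi_{h+1}.$$

Stage $i$ delivers $\delta_0(i)$.

For $h\ge1$, the function $\delta_h$ is affine on each level-$h$ block and vanishes on the first one. On any later block, it is already known when the preceding level-$h$ block begins. That preceding block delivers the values of $\delta_h$ at the first and last stage of the later block. The client interpolates them and sums over $h$ to obtain $\hat w_i^k$.

A level-$h$ message $u$ is used in at most $m_u=9^h$ stages, with deterministic coefficients in $[0,1]$. By (11) and orthogonality,

$$\sum_i\mathbb E\|\hat w_i^k-w_i\|^2\le C\sum_u\frac{\mathbb E\|u\|^2}{m_u}. \tag{12}$$

**Step 4: summing over levels without a logarithm.** A message $u=\delta_h(i)$ combines at most four of the $w_j$, with coefficients of modulus at most $3$. Their indices lie in the window $[i-27m_u,\,i]$. The combination vanishes on affine sequences, because every $\pi_h$ reproduces them. Hence

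$$u=\sum_{l\in\mathbb Z}\psi_u(l)\,(w_l-w_{l-1}),$$

where $\psi_u$ is supported in this window, is bounded by $12$, has at most four jumps, and sums to zero.

Suppose $m_u\le m_{u'}$. Then $|\langle\psi_u,\psi_{u'}\rangle|\le Cm_u$. Moreover, this inner product vanishes unless the window of $u$ contains a jump of $\psi_{u'}$. So each $\psi_u$ is non-orthogonal to only $O(1)$ functions at each level.

The Gram matrix of the functions $\psi_u/\sqrt{m_u}$ has entries $O(3^{-|h-h'|})$ between levels $h$ and $h'$. Its absolute row sums, and hence its operator norm, are bounded by a universal constant. Applying this in each coordinate gives, for every trajectory,

$$\sum_u\frac{\|u\|^2}{m_u}\le C\sum_{l=1}^{n-1}\|w_l-w_{l-1}\|^2.$$

Together with (12), this proves (5). ∎

### B. Proof of Lemma 3

Write $g_i=\nabla f(w_i)+\epsilon_i+\zeta_i$. Here $\zeta_i$ is the mini-batch noise, and $\epsilon_i$ collects the effects of the model error and the uplink error. Let $X$, $Y$, and $Z$ be the sums over $i<n$ of $\mathbb E\|\nabla f(w_i)\|^2$, $\mathbb E\|g_i\|^2$, and $\mathbb E\|\epsilon_i\|^2$. Put $v=\sigma^2/(KE)$.

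Smoothness and (5) give

$$Z\le2L^2\Lambda\eta^2Y+2n\tau^2\le L\eta Y+2n\tau^2.$$

Also $Y\le3(X+Z+nv)$. Since $L\eta\le1/12$, it follows that $Y\le4X+8n\tau^2+4nv$.

The noise $\zeta_i$ is conditionally centered. Summing the descent inequality for $f$ therefore gives

$$X\le\frac{2\Delta}\eta+Z+L\eta Y\le\frac{2\Delta}\eta+\frac23X+8L\eta nv+\frac{10}3n\tau^2.$$

Rearranging yields (6). ∎

### C. Proof of Theorem 1(b)

We build a loss with a chain of hidden descent directions. Each direction is revealed only inside a small ball at the end of the previous one. The lengths are chosen so that the clients cannot reach the $j$-th ball during the $j$-th interval of an optimal partition.

**Step 1: the loss.** Let $A_1,\dots,A_J$ attain (4), in increasing order. Put $m_j=m(A_j)$, $m_{J+1}=1$, and $\lambda_j=15m_j$.

Draw orthonormal vectors $e_1,\dots,e_{J+1}$ uniformly in $\mathbf 1^\perp$. Write $z_i=\langle e_i,w\rangle$ and $o_j=\sum_{i\le j}\lambda_ie_i$, with $o_0=0$. Let $P_j$ project onto the orthogonal complement of $e_1,\dots,e_j$. Define

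$$\chi(z)=\int_{-\infty}^z(1-|x|)_+\,dx,\qquad\theta(z)=\chi(2-z),\qquad\operatorname{hub}(z)=\int_0^z\min\{x,1\}\,dx,$$

$$\phi_i(z)=\int_0^z\operatorname{sgn}(x-\lambda_i)\min\{1,|x|,|x-\lambda_i|\}\,dx.$$

Note that $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[3,\infty)$. For $1\le j\le J+1$, set

$$G_j(w)=\operatorname{hub}(\|P_jw\|)+\sum_{i\le j}\phi_i(z_i)-\sum_{i<j}\chi(z_i)\chi(z_{i+1}-1),$$

$$H_j(w)=\sum_{i\le j}z_i\,\theta(\|w-o_{i-1}\|),\qquad F_j=G_j-H_j/10.$$

The terms of $H_j$ have disjoint supports, on which $|z_i|\le3$. So $|H_j|\le3$, $\|\nabla H_j\|\le4$, and $H_j$ is $C$-smooth. The function $G_j$ couples only neighboring coordinates, so it is also $C$-smooth.

Furthermore, $F_j(0)=0$ and $F_j\ge-32R_{\rm e}$. The function $F_j$ is Lipschitz with constant $\Gamma=3\sqrt{J+1}+2$.

We have $z\phi_i'(z)=|z|$ outside $[-1,\lambda_i+1]$, and the coupling terms and $H_j$ contribute a bounded amount to $\langle\nabla F_j(w),w\rangle$. Hence $\langle\nabla F_j(w),w\rangle\ge\|w\|-B_0$, where $B_0$ depends only on the schedule. Put $B=\max\{2B_0,\Gamma\}$ and

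$$\Phi_j(w)=\theta(\|w\|/B)\,F_j(w)+\big(1-\theta(\|w\|/B)\big)\,\Gamma\|w\|.$$

The cutoff adds $O(\Gamma/B)$ to the smoothness constant, so $\Phi_j$ is $L_0$-smooth for a universal $L_0$. Since $|F_j|\le\Gamma\|w\|$, we also have $\Phi_j\ge-32R_{\rm e}$ and $\|\nabla\Phi_j\|\le7\Gamma$. For the same reason, the radial derivative of $\Phi_j$ is at least $1/2$ when $\|w\|\ge B$.

All clients receive the loss $\Phi=\Phi_{J+1}$, rescaled at the end of the proof.

**Step 2: locating the stationary points.** We claim that

$$\|\nabla\Phi(w)\|<1/10\quad\Longrightarrow\quad\|w\|<B\ \text{ and }\ z_{J+1}>1. \tag{13}$$

The first conclusion follows from the radial derivative. Then $\Phi=F_{J+1}$ near $w$, so $G=G_{J+1}$ satisfies $\|\nabla G(w)\|<1/2$. Omitting terms whose indices are out of range,

$$\partial_iG=\phi_i'(z_i)-\chi'(z_i)\chi(z_{i+1}-1)-\chi(z_{i-1})\chi'(z_i-1).$$

All three terms are non-positive for $z_i\le2$, and the last two vanish for $z_i\ge2$. They therefore never cancel. It follows that $w$ is within $1/2$ of a point $\sum_i\varepsilon_i\lambda_ie_i$ with $\varepsilon_i\in\{0,1\}$.

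If $\varepsilon_i=0$ and $\varepsilon_{i+1}=1$, then $|\partial_iG|\ge|z_i|+(1-|z_i|)=1$, which is impossible. So this point is some $o_l$.

If $l\le J$, then $H_{J+1}=z_{l+1}$ near $w$ and $\partial_{l+1}G\le0$. This gives $\partial_{l+1}\Phi\le-1/10$, a contradiction. Hence $l=J+1$, which proves (13).

**Step 3: an ideal run.** Fix a scheme, and let $\omega$ denote the server's randomness. In the *ideal run*, the observation in round $r\in A_j$ is replaced by $\bar g_r$. This is the expectation of $\nabla\Phi_j(\hat w_r^1)$ over the bit errors, with the frames and scalars held fixed.

By induction, $\bar g_r$ is a function of $\omega,e_1,\dots,e_j$ alone, as are all frames and scalars up to round $r$. The frames $x_s$ with $s\le\min A_j$ are functions of $\omega,e_1,\dots,e_{j-1}$ alone. Given $\omega$ and all the $e_i$, the clients' models are independent and identically distributed.

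Below, limits are taken as $D\to\infty$. Implied constants may depend on the schedule, but not on the scheme.

**Step 4: the clients miss the next ball.** For $r\in A_j$ and $\hat w=\hat w_r^1$, we claim that

$$\Pr\big(\|\hat w-o_j\|<4\big)\to0. \tag{14}$$

Condition on $\omega$ and the $e_i$. Write $\hat w=\mu+\zeta$, where $\mu=a_{r,0}\mathbf 1+\sum_sa_{r,s}U_sx_s$, and put $V=D\sum_sa_{r,s}^2\nu_s^2$.

Then $\zeta=M\xi$, where $MM^\top=(V/D)I$ and $\xi$ has independent standardized entries. By (2), their fourth moments are bounded in terms of the schedule. Thus, for every fixed unit vector $e$,

$$\mathbb E\|\zeta\|^2=V,\qquad\operatorname{Var}\|\zeta\|^2=O(\|M^\top M\|_F^2)=O(V^2/D),\qquad\mathbb E\langle e,\zeta\rangle^2=V/D.$$

Suppose first that $V\ge32$. Choose $e$ so that $\mu-o_j$ is a multiple of it. With probability $1-O(1/D)$,

$$\|\hat w-o_j\|^2\ge\|\zeta\|^2-\langle e,\zeta\rangle^2\ge V/2\ge16.$$

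Suppose instead that $V<32$. Then $e_j\perp\mathbf 1$, the Cauchy–Schwarz inequality, and (2) give

$$\langle e_j,\mu\rangle^2\le96\sum_{s\le r}S_s\frac{\langle e_j,U_sx_s\rangle^2}{D}.$$

Since $\|x_s\|^2\le D$, the terms with $s>\min A_j$ contribute at most $96(t_{\max A_j}-t_{\min A_j})<96m_j^2$.

The other frames are determined by $\omega,e_1,\dots,e_{j-1}$. Given these, $e_j$ is uniform on the unit sphere of a $(D-j)$-dimensional space. So their contribution has unconditional expectation $O(1/D)$.

Outside an event of vanishing probability, $V<32$ therefore implies $\langle e_j,\hat w\rangle\le10m_j+1$. Since $\langle e_j,o_j\rangle=15m_j$, this proves (14).

**Step 5: the ideal observations are admissible.** We next show that, for $r\in A_j$,

$$\mathbb E\|\nabla\Phi(\hat w)-\nabla\Phi_j(\hat w)\|\to0. \tag{15}$$

The two gradients coincide if $\|\hat w\|>3B$. Otherwise, let $w'$ be $\hat w$ with its components along $e_{j+1},\dots,e_{J+1}$ removed. Given $e_1,\dots,e_j$, these directions are independent of $\hat w$. Hence

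$$\mathbb E\big[\|\hat w-w'\|^2;\ \|\hat w\|\le3B\big]=O(1/D).$$

By (14), we may therefore assume $\|w'-o_j\|\ge3$. Also $\|w'-o_l\|\ge\lambda_{j+1}$ for $l>j$.

Now $P_jw'=P_{J+1}w'$ and $\phi_i(0)=\phi_i'(0)=\chi(-1)=\chi'(-1)=0$. So $F_{J+1}$ and $F_j$ have the same value and gradient at $w'$, and thus $\nabla\Phi(w')=\nabla\Phi_j(w')$. At $\hat w$, the gradients differ by at most $2L_0\|\hat w-w'\|$. They are also bounded by $7\Gamma$, so (15) follows.

By (15) and the conditional independence of the clients,

$$\mathbb E\Big\|\frac1K\sum_k\nabla\Phi(\hat w_r^k)-\bar g_r\Big\|\le o(1)+\frac{7\Gamma}{\sqrt K}.$$

For large $D$ and $K$, this difference is at most $\tau$ in all rounds with probability at least $3/4$. Let the uplink deliver $\bar g_r$ whenever it is within $\tau$ of the true mean, and the true mean otherwise. The actual run then equals the ideal run with probability at least $3/4$.

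**Step 6: conclusion.** The ideal output depends only on $\omega,e_1,\dots,e_J$. It therefore satisfies the right side of (13) with probability $o(1)$. So in the actual run, $\|\nabla\Phi(w_{\rm out})\|\ge1/10$ with probability at least $1/2$. By averaging, the same holds for some fixed $e_1,\dots,e_{J+1}$.

Finally, take $f(w)=a\,\Phi(w/\rho)$ with $a=\Delta/(32R_{\rm e})$ and $\rho^2=aL_0/L$. This loss is $L$-smooth and has initial gap at most $\Delta$. Rescaling preserves the class of linear schemes and replaces $\tau$ by $\tau\rho/a>0$. We obtain

$$\mathbb E\|\nabla f(w_{\rm out})\|^2\ge\frac{a^2}{200\rho^2}=\frac{L\Delta}{6400L_0R_{\rm e}}.\qquad∎$$

### D. Proof of Theorem 2

Fix a client and a round, and condition on the past. By Minkowski's inequality, an $N$-digit angle decoded with BER at most $4^{-N}$ has root mean squared error at most

$$2\pi\Big(2^{-N}+\sum_{i=1}^N2^{-i}\,2^{-N}\Big)\le4\pi2^{-N}.$$

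Let $\rho^{(h)}$ be the vector of radii at layer $h$, with $\rho^{(0)}=u_r$. Then $\rho^{(h-1)}=M_h\rho^{(h)}$, where $M_h$ maps each entry $\rho$ to $(\rho\cos\vartheta,\rho\sin\vartheta)$. This map is an isometry for any choice of angles. In particular, so is the map $\tilde M_h$ built from the decoded angles. Telescoping gives

$$\tilde u_r-u_r=\sum_h\tilde M_1\cdots\tilde M_{h-1}(\tilde M_h-M_h)\rho^{(h)}.$$

The squared norm of the $h$-th term is at most $\sum_i(\rho_i^{(h)})^2|\tilde\vartheta_i-\vartheta_i|^2$, and $\|\rho^{(h)}\|=\|u_r\|$. Hence

$$\big(\mathbb E\|\tilde u_r-u_r\|^2\big)^{1/2}\le4\pi\sum_{h\ge1}2^{-2\ell(r)-h-5}\|u_r\|\le\tfrac12\,4^{-\ell(r)}\|u_r\|. \tag{16}$$

Unrolling step 3 of the algorithm shows that $\hat w_r-w_r$ is the sum of the errors $\tilde u_s-u_s$ over all $s$ with $s\le r<s+2^{\ell(s)}$. There is at most one such $s$ for each value of $\ell(s)$.

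Let $Y=\sum_{i=1}^R\mathbb E\|w_i-w_{i-1}\|^2$. The intervals $(s-2^l,s]$ with $\ell(s)=l$ are disjoint, so

$$\sum_{s\le R:\ \ell(s)=l}\mathbb E\|u_s\|^2\le2^lY.$$

Each of the corresponding errors affects at most $2^l$ rounds. By (16) and Minkowski's inequality over $l$,

$$\Big(\sum_{r=0}^R\mathbb E\|\hat w_r-w_r\|^2\Big)^{1/2}\le\sum_{l\ge0}\tfrac12\,4^{-l}\,2^l\sqrt Y=\sqrt Y.$$

So (5) holds with $\Lambda=1$, and Lemma 3 gives (6).

For the cost, put $l=\ell(r)$. Per parameter, round $r$ has

$$\sum_h2^{-h}N\le2l+7,\qquad\sum_h2^{-h}N^2\le4l^2+28l+51.$$

By (8), the averages of these bounds are below $9$ and $91$. Since $N\,Q(4^{-N})=2\alpha N^2+\beta N$, the average decoding work is at most $182\alpha+9\beta$. ∎
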